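# A Product Formula for Weakly Sequentially Continuous Lyapunov-Nonexpansive Mappings on Convex Bodies of $L^p[0,1]$, $p>2$, and Its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $2<p<\infty$ and let $C$ be a convex subset of the real space $L^p[0,1]$ with nonempty interior. We prove that every weakly sequentially continuous mapping $S:C\to L^p[0,1]$ which is nonexpansive with respect to the Lyapunov functional has the form $(Sx)(\omega)=m(\omega)\prod_{i=1}^{N(\omega)}x(\tau_i(\omega))$. In particular, $S$ is real analytic in the interior of $C$. A local converse shows that all degrees $N$ occur. As applications, we determine all such mappings of the whole space, which turn out to be affine, and we show that such a mapping on $C$ with two fixed points is the restriction of a linear isometry.

## 1. Introduction

Let $E$ be a smooth real Banach space with normalized duality mapping $J$. Its Lyapunov functional [1] is

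$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2. \tag{1.1}$$

Following Wei and Cho [2], we call a mapping $S$ from $C\subset E$ into $E$ *nonexpansive with respect to the Lyapunov functional*, or *$\phi$-nonexpansive*, if

$$\phi(Sx,Sy)\le\phi(x,y),\qquad x,y\in C. \tag{1.2}$$

For general Bregman distances, such mappings are also called completely nonexpansive [3]. We write $F(S)$ for the fixed point set of $S$.

In 2005, Matsushita and Takahashi [4] used $\phi$ to carry the hybrid projection method over to relatively nonexpansive mappings in Banach spaces. Wei and Cho [2] then approximated points which are both zeros of a maximal monotone operator and fixed points of a mapping $S$. Plubtieng and Sriprad [5] replaced the resolvents by a sequence $\{T_n\}$ of relatively nonexpansive mappings. Their first scheme computes

$$y_n=T_n(x_n+e_n),\qquad z_n=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)Jy_n\big),\qquad u_n=Sz_n, \tag{1.3}$$

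and then takes a generalized projection. In both [2] and [5], $S$ is assumed to be $\phi$-nonexpansive and weakly sequentially continuous. This raises a question: *which mappings satisfy these two assumptions when $E$ is not a Hilbert space?*

The nearest structure theorems known to us have hypotheses of a different kind. Lamperti [6] showed that linear isometries of $L^p$, $p\ne2$, are weighted composition operators. Molnár et al. [7] determined the bijections of positive definite matrices which preserve certain Bregman divergences. It is classical that a weakly continuous superposition operator is affine; see [8]. Very recently, Wu [9] proved that a norm-nonexpansive mapping with locally compact displacement, on a connected open subset of $L^p[0,1]$ with $p\neq2$, is a translation. In our question, no linearity, equality of distances, pointwise form, or compactness is assumed.

In this paper we answer the question for $E=L^p[0,1]$, $2<p<\infty$, and convex sets $C$ with nonempty interior. Call $S$ a *product mapping* if, for every $x$ in its domain,

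$$(Sx)(\omega)=m(\omega)\prod_{i=1}^{N(\omega)}x(\tau_i(\omega))\quad\text{a.e.} \tag{1.4}$$

Here $m:[0,1]\to\mathbb R$, $N:[0,1]\to\{0,1,2,\dots\}$, and $\tau_i:\{N\ge i\}\to[0,1]$ are measurable and independent of $x$. We require $\tau_1<\dots<\tau_N$, and each $\tau_i$ is *nonsingular*, meaning that preimages of null sets are null. An empty product equals $1$.

Theorem 3.1 shows that the two assumptions force (1.4), and Theorem 3.2 is a local converse. Section 4 gives a necessary and sufficient condition when $C=E$. Section 5 treats fixed points, and shows that the conclusions fail for $p\le2$, for $\ell^p$, without weak continuity, and without interior points.

The proof tests weak continuity on oscillating sequences, as in [8]. The choice of nearly maximal increments in Lemma 2.3 is in the spirit of the affine approximation method of Bates et al. [10]. The dyadic construction of the points $\tau_i$ has a linear precedent in Kalton's representation of operators [11].

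## 2. Preliminaries

From now on, $E$ is the real space $L^p[0,1]$ with Lebesgue measure $\mu$, and

$$2<p<\infty,\qquad \gamma=\frac{p-2}{2},\qquad \kappa=\frac{p-2}{p-1}.$$

The symbol $c_p$ denotes positive constants depending only on $p$. Relations between functions or sets hold up to null sets. We write $B(x,r)$ for an open ball, $\rightharpoonup$ for weak convergence, and $\operatorname{supp}x=\{x\ne0\}$. Functions $x,y$ are *disjoint*, written $x\perp y$, if $xy=0$. As in [12], $y$ is a *fragment* of $x$ if $x=y$ on $\operatorname{supp}y$.

For $\theta\in[0,1]$, let $\chi_j^\theta$ be the indicator of the set where the fractional part of $j\omega$ is less than $\theta$. Then $\chi_j^\theta\to\theta$ weak* in $L^\infty$. Hence

$$\chi_j^\theta x\rightharpoonup\theta x,\qquad \|\chi_j^\theta x\|\to\theta^{1/p}\|x\|\qquad(x\in E). \tag{2.1}$$

For $z\ne0$, let $\mathbb E_z$ denote expectation with respect to the probability measure $\|z\|^{-p}|z|^p\,d\mu$, and put

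$$q_z(a)=\mathbb E_za^2-\kappa(\mathbb E_za)^2=(1-\kappa)\mathbb E_za^2+\kappa\operatorname{Var}_za. \tag{2.2}$$

The function $\frac12\|\cdot\|^2$ is $C^2$ away from $0$. Its first derivative at $z$ is $\langle h,Jz\rangle=\|z\|^2\mathbb E_z(h/z)$, and its second derivative is

$$H_z(h)=(p-1)\|z\|^2q_z(h/z). \tag{2.3}$$

Thus $\phi(z+h,z)=H_z(h)+o(\|h\|^2)$. Finally, set

$$D(x,y)=\int(|x|+|y|)^{p-2}|x-y|^2\ \ge\ \|x-y\|^p.$$

The first two lemmas are standard estimates. The third is the main tool of the paper.

**Lemma 2.1.** *For all $x,y\in E$,*

$$c_p^{-1}D(x,y)\le(\|x\|+\|y\|)^{p-2}\phi(x,y)\le c_pD(x,y). \tag{2.4}$$

*Proof.* Put $h=x-y$, $z_t=y+th$, and $M=\|x\|+\|y\|$. Taylor's formula gives $\phi(x,y)=2\int_0^1(1-t)H_{z_t}(h)\,dt$. By (2.2) and (2.3), $H_z(h)$ lies between $1$ and $p-1$ times $\|z\|^{2-p}\int|z|^{p-2}h^2$.

By homogeneity and compactness, $\int_0^1(1-t)|z_t|^{p-2}dt\ge c_p^{-1}(|x|+|y|)^{p-2}$ pointwise. Since $\|z_t\|\le M$, the lower bound follows.

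If $\|h\|\le M/4$, then $\|z_t\|\ge M/4$, which gives the upper bound. Otherwise, use $\phi(x,y)\le M^2$ and $D(x,y)\ge(M/4)^p$. □

Since $(\|x\|-\|y\|)^2\le\phi(x,y)$, a $\phi$-nonexpansive mapping is bounded on bounded sets. By Lemma 2.1 it is also norm continuous.

**Lemma 2.2.** *If $f_j\rightharpoonup f$ in any $L^p$ space, then*

$$\liminf_j\big(\|f_j\|^p-2^{1-p}\|f_j-f\|^p\big)\ge\|f\|^p.$$

*Proof.* By Clarkson's inequality [13], the bracket is at least $2\|(f_j+f)/2\|^p-\|f\|^p$. The norm is weakly lower semicontinuous. □

**Lemma 2.3.** *For each $\varepsilon>0$ there is $R=R(p,\varepsilon)>2$ with the following property. Let $r>0$, and let $y,h,k\in E$ be pairwise disjoint with $\|h\|,\|k\|\le r$. Let $S:B(y,Rr)\to E$ be weakly sequentially continuous, and suppose that on its domain*

$$\|Sx-Sz\|\le\|x-z\|,\qquad \int|Sz|^{p-2}|S(z+e)-Sz|^2\le\|e\|^p\quad\text{whenever }e\perp z. \tag{2.5}$$

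*Then $\|S(y+h+k)-S(y+h)-S(y+k)+Sy\|\le\varepsilon r$.*

*Proof.* Replacing $S$ by $r^{-1}S(r\,\cdot)$, we may assume $r=1$. We choose an integer $n$, then $\theta\in(0,1)$, then $R$. The value of $n$ depends only on $p,\varepsilon$ and is specified at the end. Put $\delta=1/n$ and $G=\{0,\delta,\dots,1\}^2$.

By Hölder's inequality, the functional

$$L(f_1,f_2,f_3)=\int|f_1|^{p-2}|f_2||f_3|$$

is uniformly continuous on the set where all $\|f_i\|\le2$. Choose $\theta$ so that, on this set, moving each argument by at most $7\theta^{1/p}$ changes $L$ by at most $\delta^{2+\gamma}$. Write $\chi_j=\chi_j^\theta$.

For $W\in E$ and $(s,t)\in G$, define

$$\Gamma_W(s,t)=S(y+W+sh+tk)-S(y+W),\qquad \Delta_W=\Gamma_W(1,1)-\Gamma_W(1,0)-\Gamma_W(0,1).$$

We regard $\Gamma_W$ as an element of the $L^p$ space $\ell^p(G;E)$, so that $\|\Gamma_W\|^p\le2^p(n+1)^2$. Suppose the conclusion fails. Then $\langle\Delta_0,g\rangle>\varepsilon$ for some unit vector $g\in E^*$.

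*Choice of a stable base point.* For $Z=(s_0,t_0)\in G$, put

$$W_j^Z=\theta^{-1}\chi_j(W+s_0h+t_0k)-s_0h-t_0k.$$

Then $W_j^Z\rightharpoonup W$ and $\|W_j^Z\|\le\theta^{-1}(\|W\|+2)+2$. Call $W$ *stable* if

$$\limsup_j\|\Gamma_{W_j^Z}-\Gamma_W\|\le\theta\quad\text{for all }Z\in G.$$

Start with $W=0$. If $W$ is not stable, replace it by a suitable $W_j^Z$ with $j$ large. By weak continuity and Lemma 2.2, this can be done so that $\langle\Delta_W,g\rangle>\varepsilon$ remains true and $\|\Gamma_W\|^p$ increases by at least $2^{-p}\theta^p$.

After at most $4^p(n+1)^2\theta^{-p}$ replacements, we reach a stable $W$ with $\|\Delta_W\|>\varepsilon$. All arguments of $S$ used here and below lie within a distance of $y$ bounded in terms of $p,n,\theta$. This determines $R$. Write $\Gamma=\Gamma_W$.

*An estimate for two grid points.* Let $P=(s_0,t_1)$ and $Q=(s_1,t_0)$ be any points of $G$ with $s_0,t_0<1$. Put $P'=P+(\delta,0)$, $Q'=Q+(0,\delta)$, and $Z=(s_0,t_0)$. The functions

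$$z_j=y+\theta^{-1}\chi_j(W+s_0h+t_0k),\qquad h_j=(1-\chi_j)h,\qquad k_j=(1-\chi_j)k$$

are pairwise disjoint. Define

$$Y_j(s,t)=S\big(z_j+(s-s_0)h_j+(t-t_0)k_j\big).$$

This argument of $S$ differs from $y+W_j^Z+sh+tk$ by at most $\|\chi_jh\|+\|\chi_jk\|$ in norm. By (2.1) and stability, we can fix $j$ so large that $Y=Y_j$ satisfies

$$\big\|Y(P_1)-Y(P_2)-\Gamma(P_1)+\Gamma(P_2)\big\|\le7\theta^{1/p},\qquad P_1,P_2\in G. \tag{2.6}$$

The argument at $P$ is disjoint from $h_j$, and the argument at $Q$ is disjoint from $k_j$. So (2.5) gives

$$\big\||Y(P)|^\gamma(Y(P')-Y(P))\big\|_2\le\delta^{1+\gamma},\qquad \big\||Y(Q)|^\gamma(Y(Q')-Y(Q))\big\|_2\le\delta^{1+\gamma}.$$

Both increments have $L^p$ norm at most $\delta$, and

$$|Y(P)-Y(Q)|^{p-2}\le2^\gamma|Y(P)-Y(Q)|^\gamma\big(|Y(P)|^\gamma+|Y(Q)|^\gamma\big).$$

Hölder's inequality with exponents $p/\gamma$, $2$, $p$ therefore yields

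$$L\big(Y(P)-Y(Q),\,Y(P')-Y(P),\,Y(Q')-Y(Q)\big)\le2^{p-1}\delta^{2+\gamma}.$$

By (2.6) and the choice of $\theta$,

$$L\big(\Gamma(P)-\Gamma(Q),\,\Gamma(P')-\Gamma(P),\,\Gamma(Q')-\Gamma(Q)\big)\le2^p\delta^{2+\gamma}. \tag{2.7}$$

*Summation over a row and a column.* Fix $s,t\in\{0,1\}$. Put $a_i=\Gamma(i\delta,t)$, $b_l=\Gamma(s,l\delta)$, $\alpha_i=|a_{i+1}-a_i|$, $\beta_l=|b_{l+1}-b_l|$, and

$$d_{s,t}=\min\{|a_n-a_0|,|b_n-b_0|\}.$$

At a fixed $\omega$, integrate $|u-v|^{p-2}$ over $u$ between $a_0$ and $a_n$, and $v$ between $b_0$ and $b_n$. The result is at least $c_p^{-1}d_{s,t}^p$. This rectangle is covered by the rectangles determined by consecutive terms, so

$$d_{s,t}^p\le c_p\sum_{i,l=0}^{n-1}\alpha_i\beta_l\big(|a_i-b_l|+\alpha_i+\beta_l\big)^{p-2}.$$

Integrating in $\omega$ and using (2.7), we get $\|d_{s,t}\|^p\le c_pn^2(\delta^{2+\gamma}+\delta^p)\le c_p\delta^\gamma$.

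Now $\Delta_W$ is the difference of the two row increments, and also the difference of the two column increments. Hence $|\Delta_W|\le2\max_{s,t}d_{s,t}$, and so $\varepsilon^p<c_pn^{-\gamma}$. Choosing $n$ at the outset so that this fails gives a contradiction. □

## 3. Main Results

In this section we prove the product formula and its local converse.

**Theorem 3.1.** *Let $E=L^p[0,1]$ with $2<p<\infty$, and let $C\subset E$ be convex with nonempty interior. If $S:C\to E$ is $\phi$-nonexpansive and weakly sequentially continuous, then $S$ is a product mapping.*

*Proof.* The proof has six steps. Put $U=(\operatorname{int}C)\setminus\{0\}$. In Steps 1–5, $x_0$ is an arbitrary fixed point of $U$.

**Step 1** (a multiple of $S$ satisfies (2.5) near $x_0$). By Lemma 2.1, there are a ball $V\subset U$ centered at $x_0$ and a constant $K$ such that $D(Sx,Sy)\le KD(x,y)$ on $V$. If $e\perp z$, then $D(z+e,z)=\|e\|^p$. Thus, for such $z,z+e\in V$,

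$$\|S(z+e)-Sz\|^p\le K\|e\|^p,\qquad \int|Sz|^{p-2}|S(z+e)-Sz|^2\le K\|e\|^p. \tag{3.1}$$

Given $y$ and $h$, consider the disjoint functions

$$y_j=(1-\theta)^{-1}(1-\chi_j^\theta)y\rightharpoonup y,\qquad h_j=\theta^{-1}\chi_j^\theta h\rightharpoonup h.$$

We have $\|y_j-y\|^p\to(\theta+\theta^p(1-\theta)^{1-p})\|y\|^p$ and $\|h_j\|\to\theta^{1/p-1}\|h\|$. Fix $\theta$ small, and then $\rho>0$ small, so that $B(x_0,4\rho)\subset V$ and so that $y_j,y_j+h_j\in V$ for large $j$ whenever $y,y+h\in B(x_0,4\rho)$. Weak continuity and (3.1) give

$$\|S(y+h)-Sy\|\le\liminf_j\|S(y_j+h_j)-Sy_j\|\le K^{1/p}\theta^{1/p-1}\|h\|.$$

The conclusions of Steps 2–5 are unaffected by multiplying $S$ by a positive constant. In those steps we therefore assume that (2.5) holds on $B(x_0,4\rho)$.

**Step 2** (small disjoint increments have almost disjoint images). We claim that for each $\varepsilon>0$ there is $r_\varepsilon\in(0,\rho)$ such that

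$$\big\|\min\{|Sy|,|S(y+h)-Sy|\}\big\|\le\varepsilon\|h\| \tag{3.2}$$

whenever $y\in B(x_0,3\rho)$, $h\perp y$, and $\|h\|\le r_\varepsilon$.

Write $d(h)=S(y+h)-Sy$, and fix $n$ with $n^{(2-p)/p}\le\varepsilon/2$. Split $h$ into the disjoint pieces

$$h_j^i=(\chi_j^{i/n}-\chi_j^{(i-1)/n})h\rightharpoonup h/n,\qquad 1\le i\le n.$$

Let $r_\varepsilon=\rho/R(p,\varepsilon/2n)$. Applying Lemma 2.3 $n-1$ times gives $\|d(h)-\sum_id(h_j^i)\|\le\varepsilon\|h\|/2$. In the weak limit,

$$\|d(h)-n\,d(h/n)\|\le\varepsilon\|h\|/2.$$

On the other hand, by (2.5),

$$\int\min\{|Sy|,n|d(h/n)|\}^p\le n^2\int|Sy|^{p-2}|d(h/n)|^2\le n^{2-p}\|h\|^p.$$

These two estimates prove (3.2).

**Step 3** ($S$ preserves fragments in $B(x_0,\rho)$). First let $y\in B(x_0,3\rho)$, $h\perp y$, and $2\|h\|\le r_\varepsilon$. We show that

$$\int|Sy|^{p-1}|S(y+h)-Sy|\le2(4\varepsilon)^{p-1}\|h\|^p. \tag{3.3}$$

Put $u=Sy$ and $\delta=1/n$, and let $t\in\{0,\delta,\dots,1-\delta\}$. Define

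$$y_j=y+2t\chi_j^{1/2}h,\qquad h_j=2\delta(1-\chi_j^{1/2})h,\qquad e_j=S(y_j+h_j)-Sy_j.$$

Then $h_j\perp y_j$, $\|e_j\|\le2\delta\|h\|$, and $e_j\rightharpoonup S(y+(t+\delta)h)-S(y+th)$.

On $A_j=\{|Sy_j|<|u|/2\}$ we have $|u|\le2\min\{|u|,|Sy_j-u|\}$. Hence $\|u1_{A_j}\|\le4\varepsilon\|h\|$ by (3.2). Off $A_j$ we have $|u|^{p-1}\le2^\gamma|u|^{p/2}|Sy_j|^\gamma$. Applying Hölder's inequality on each set, and (2.5) on the second, we obtain

$$\int|u|^{p-1}|e_j|\le2\delta(4\varepsilon)^{p-1}\|h\|^p+2^\gamma\big(2\delta\|u\|\|h\|\big)^{p/2}.$$

The same bound holds for the weak limit of $e_j$. Sum over the $n$ values of $t$ and let $n\to\infty$. Since $p/2>1$, this gives (3.3).

Now let $y,y+h\in B(x_0,\rho)$ with $h\perp y$, and again put $u=Sy$. Split $h$ into $n$ disjoint pieces $h^1,\dots,h^n$ of norm $n^{-1/p}\|h\|\le r_\varepsilon/2$. The points $y^i=y+h^1+\dots+h^i$ lie in $B(x_0,3\rho)$. Set

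$$f_i=|u|^{p-1}\min\{|Sy^i-u|,\ |u|/2\}.$$

Where $|Sy^i-u|\ge|u|/2$, we have $f_{i+1}\le f_i$. Elsewhere $|u|\le2|Sy^i|$. In either case,

$$f_{i+1}-f_i\le2^{p-1}|Sy^i|^{p-1}|Sy^{i+1}-Sy^i|.$$

Since $f_0=0$, summation and (3.3) give

$$\int|u|^{p-1}\min\{|S(y+h)-u|,\ |u|/2\}\le2^p(4\varepsilon)^{p-1}\|h\|^p.$$

As $\varepsilon$ is arbitrary, $S(y+h)=Sy$ on $\operatorname{supp}Sy$. Thus $Sy$ is a fragment of $S(y+h)$.

**Step 4** (a one-sided product formula). Fix $x\in B(x_0,\rho/2)$. We construct $N$ and nonsingular $\tau_1<\dots<\tau_N$, possibly depending on $x$, such that

$$S(ax)=Sx\prod_{i=1}^Na\circ\tau_i\quad\text{if }0\le a\le1\text{ and }\int(1-a)|x|^p<(\rho/2)^p. \tag{3.4}$$

Call a set $A$ *small* if $\|x1_A\|<\rho/2$. By Step 3 and (2.5), each small $A$ determines a set $\Psi(A)\subset\operatorname{supp}Sx$ with

$$S(x1_{A^c})=1_{\Psi(A)^c}\,Sx,\qquad \int_{\Psi(A)}|Sx|^p\le\int_A|x|^p. \tag{3.5}$$

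We claim that, if $A,A'$ are disjoint and their union is small, then

$$\Psi(A\cup A')=\Psi(A)\cup\Psi(A'). \tag{3.6}$$

The inclusion $\supset$ follows from Step 3. For the other one, put $\Omega=\operatorname{supp}Sx\setminus\Psi(A')$ and

$$y_t=x1_{(A\cup A')^c}+tx1_{A'},\qquad 0\le t\le1.$$

Both $x1_{A'^c}$ and $y_t$ are fragments of $y_t+x1_A$. The first fact gives $S(y_t+x1_A)=Sx$ on $\Omega$. The second then shows that $g_t=1_\Omega Sy_t$ takes, at each point, one of the two values $0$ and $Sx$. Consequently,

$$\|g_1-g_0\|^p\le\sum_{i=0}^{n-1}\|g_{(i+1)/n}-g_{i/n}\|^p\le n^{1-p}\|x\|^p\longrightarrow0.$$

So $S(x1_{A^c})=S(x1_{(A\cup A')^c})$ on $\Omega$, which proves (3.6).

Choose $n_0$ so that all dyadic intervals of generation at least $n_0$ are small, and consider only these intervals. Say that $\omega$ *marks* $I$ if $\omega\in\Psi(I)$. By (3.6), outside one null set, $\omega$ marks an interval exactly when it marks at least one of its halves. The number $N_n(\omega)$ of marked intervals of generation $n$ is therefore nondecreasing in $n$. It vanishes off $\operatorname{supp}Sx$, and (3.5) gives

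$$\int N_n|Sx|^p\le\|x\|^p.$$

Hence $N=\lim_nN_n$ is finite almost everywhere. For large $n$, the marked intervals form $N(\omega)$ nested chains. Let $\tau_i(\omega)$ be the limit point of the $i$th chain from the left. It is measurable, being a limit of left endpoints.

Let $O\subset[0,1]$ be relatively open. If $\tau_i(\omega)\in O$, then $\omega$ marks one of the maximal intervals contained in $O$. These are disjoint, so

$$\int_{\tau_i^{-1}(O)}|Sx|^p\le\int_O|x|^p.$$

Thus $\tau_i$ is nonsingular. In particular, its values are almost never dyadic rationals. It follows that $\tau_1<\dots<\tau_N$ and $\Psi(I)=\bigcup_i\tau_i^{-1}(I)$. By (3.6), formula (3.4) holds when $1-a$ is the indicator of a small finite union of dyadic intervals.

Now take any $a$ as in (3.4). Let $a_n$ be a random function which, independently on each interval $I$ of generation $n$, equals $1$ with probability $\mu(I)^{-1}\int_Ia$ and equals $0$ otherwise. For a fixed dyadic interval $I$ and large $n$, the variable $\int_Ia_n$ has mean $\int_Ia$ and variance at most $2^{-n}$. Hence $a_n\to a$ weak* almost surely. So, almost surely, $\{a_n=0\}$ is eventually small and

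$$Sx\prod_{i=1}^Na_n\circ\tau_i=S(a_nx)\rightharpoonup S(ax).$$

The left side is dominated by $|Sx|$. For almost every $\omega$, the points $\tau_i(\omega)$ eventually lie in different intervals of generation $n$. By independence, the Lebesgue differentiation theorem, and nonsingularity, the expectation of the left side tends almost everywhere to $Sx\prod_ia\circ\tau_i$. Pairing with $g\in E^*$ and using dominated convergence proves (3.4).

**Step 5** (analyticity along lines). We show that $t\mapsto\langle S(x_0+th),g\rangle$ is real analytic near $0$ for all $h\in E$ and $g\in E^*$. By scaling $h$, assume that

$$3\|h\|<\rho/2,\qquad 2\|h\|(\|x_0\|+\rho)^{p-1}<(\rho/2)^p.$$

Put

$$z_j=x_0+2(2\chi_j^{1/2}-1)\,h\,1_{\{|x_0|<|h|\}},\qquad x_j=z_j+|h|\operatorname{sgn}z_j\qquad(j\ge1).$$

Then $z_j\rightharpoonup x_0$, $|z_j|\ge|h|$, and $\|x_j-x_0\|\le3\|h\|$. Let $a_{j,t}=(z_j+th)/x_j$, with value $1$ where $x_j=0$.

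For real $t\in[-1,1]$, we have $0\le a_{j,t}\le1$ and $(1-a_{j,t})|x_j|\le2|h|$. So Step 4 applies at $x_j$, with data $N^j,\tau_i^j$, and gives

$$\langle S(z_j+th),g\rangle=\int g\,Sx_j\prod_{i=1}^{N^j}a_{j,t}\circ\tau_i^j.$$

For complex $|t|<1$ we still have $|a_{j,t}|\le1$. The right sides are therefore holomorphic in the unit disc and bounded uniformly in $j$. For real $t$, the left sides converge to $\langle S(x_0+th),g\rangle$. Montel's theorem proves the claim.

**Step 6** (continuation to $C$). Choose $x\in U$ with $x\ne0$ almost everywhere, and apply Step 4 with $x_0=x$. Let $\mathcal O=\{a\in L^\infty:ax\in U\}$. The identity in (3.4) holds on a nonempty open subset $\mathcal O_0$ of $\mathcal O$.

Given $a\in\mathcal O$, choose $a'\in\mathcal O_0$ which is not a multiple of $a$. The segment from $a'$ to $a$ lies in $\mathcal O$. Pair both sides of the identity with a function $g\in E^*$ supported in one set $\{N=k\}$. Along the segment, the left side is analytic by Step 5 and the right side is a polynomial. They agree near $a'$, and hence at $a$.

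Put $m=Sx/\prod_ix\circ\tau_i$. Then (1.4) holds on $\{ax:a\in\mathcal O\}$, which is dense in $C$. It extends to $C$ by norm continuity of $S$, passage to almost everywhere convergent subsequences, and nonsingularity. □

For a product mapping, let $S_kx$ denote the right side of (1.4) multiplied by $1_{\{N=k\}}$. This is defined for every $x\in E$.

**Theorem 3.2.** *Let $E=L^p[0,1]$ with $2<p<\infty$, and let $S:B(x_0,\rho)\to E$ be a product mapping with bounded range.*

(i) *Each $S_k$ is a continuous $k$-homogeneous polynomial on $E$. For $k\ge1$ there is a bounded function $w_k\ge0$ with*

$$\|S_kx\|^p=\int_{[0,1]^k}w_k(t)\,|x(t_1)\cdots x(t_k)|^p\,dt. \tag{3.7}$$

(ii) *$S$ is weakly sequentially continuous and real analytic.*

(iii) *If $Sx_0\ne0$, then $cS$ is $\phi$-nonexpansive on a neighborhood of $x_0$ for some $c>0$.*

*Proof.* Choose $\sigma$ with values $\pm1$ such that $x_0=\sigma|x_0|$.

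(i) If $\|x\|<\rho$, then $x$ is dominated in modulus by $x_0+\sigma|x|\in B(x_0,\rho)$. By homogeneity, $\|S_kx\|\le M_k\|x\|^k$ on $E$ for some $M_k$.

Let $\nu_k$ be the image of $1_{\{N=k\}}|m|^p\mu$ under $(\tau_1,\dots,\tau_k)$. Taking $|x|^p=\sum_i1_{I_i}/\mu(I_i)$ for intervals $I_i$ gives

$$\nu_k(I_1\times\dots\times I_k)\le M_k^pk^k\prod_i\mu(I_i).$$

So $\nu_k$ has a bounded density $w_k$. This proves (3.7), and shows that $S_kx$ is the image of $x^{\otimes k}\in L^p([0,1]^k)$ under a bounded linear operator.

(ii) Testing against product functions shows that $x\mapsto x^{\otimes k}$ is weakly sequentially continuous. Hence so is $S_k$. The same follows for $S$, because its range is bounded and the functions supported in finitely many sets $\{N=k\}$ are dense in $E^*$.

If $z$ is complex and $\|z-x_0\|<\rho$, then $\sigma|z|\in B(x_0,\rho)$ and $|S_kz|=|S_k(\sigma|z|)|$. The polynomials $\sum_{k\le n}S_k$ are therefore uniformly bounded and pointwise convergent on the complex ball. Their limit is bounded and holomorphic on complex lines, hence holomorphic [14].

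(iii) The Mazur mapping $Mx=|x|^{p/2}\operatorname{sgn}x$ is a homeomorphism of $E$ onto $L^2$, and $\|Mx-My\|_2^2$ is comparable to $D(x,y)$. Since $M$ is multiplicative, $MSM^{-1}$ is a product mapping in $L^2$, bounded near $Mx_0$. The proofs of (i) and (ii) also work for exponent $2$, so this mapping is Lipschitz near $Mx_0$.

Thus $D(Sx,Sy)\le KD(x,y)$ near $x_0$. There $\|x\|$ is bounded above and $\|Sx\|$ is bounded below, so Lemma 2.1 gives $\phi(Sx,Sy)\le K'\phi(x,y)$. Take $c=(K')^{-1/2}$. □

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, $S$ is real analytic in the interior of $C$.*

**Example 3.4.** Let $m=1$ and $\mu\{N=k\}=2^{-k-1}$. Conditionally on $N=k$, let $\tau_1<\dots<\tau_k$ be the order statistics of $k$ independent uniform variables. Then $\|Sx\|^p=(2-\|x\|^p)^{-1}$ for $\|x\|^p<2$. By Theorem 3.2, a small multiple of $S$ is a weakly sequentially continuous $\phi$-nonexpansive self-mapping of a small closed ball about $0$. It contains terms of every degree.

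## 4. Applications to Mappings of the Whole Space

The theorems on maximal monotone operators in [2] and [5, Theorems 5.2 and 5.4] use mappings $S:E\to E$. We now list all of them. A *weighted composition operator* is an operator $Tx=m\cdot(x\circ\tau)$ with $\tau$ nonsingular on $\operatorname{supp}m$.

**Theorem 4.1.** *Let $E=L^p[0,1]$ with $2<p<\infty$. A mapping $S:E\to E$ is $\phi$-nonexpansive and weakly sequentially continuous if and only if $Sx=b+Tx$, where $T$ is a bounded weighted composition operator, $b\in E$ is disjoint from its range, and the numbers $\Lambda=\|T\|$ and $\lambda=\inf_{\|x\|=1}\|Tx\|$ satisfy the following conditions:*

(i) $\Lambda^p\le\lambda^{p-2}$;

(ii) *either $b=0$, or the function*

$$\Phi_0(\xi,\eta)=(|\xi|^p+|\eta|^p)^{2/p}-(1+\lambda^p|\xi|^p+\Lambda^p|\eta|^p)^{2/p}$$

*is convex on $\mathbb R^2$.*

*Proof.* Suppose $S$ has the two properties. Theorem 3.1 and (1.2) give

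$$t^k\|S_kx\|\le\|S(tx)\|\le\|S0\|+t\|x\|,\qquad t>0.$$

Hence $S_k=0$ for $k\ge2$, and $S=b+T$ has the stated form.

Any mapping of this form is weakly continuous, so it remains to decide when it satisfies (1.2). The case $T=0$ is trivial, so let $T\ne0$. We have $\|Sx\|^p=\|b\|^p+\int w|x|^p$, where $w$ has essential infimum $\lambda^p$ and essential supremum $\Lambda^p$. Put $\Phi(x)=\|x\|^2-\|Sx\|^2$. Since $S$ is affine,

$$\phi(x,y)-\phi(Sx,Sy)=\Phi(x)-\Phi(y)-\Phi'(y)(x-y).$$

So (1.2) holds exactly when $\Phi$ is convex.

Suppose $x\ne0$ and $Sx\ne0$, and put $s=\|Sx\|/\|x\|$, $v=s^{2-p}w$, and $a=h/x$. By (2.3), $\Phi''(x)(h,h)$ is a positive multiple of

$$\mathcal H=\mathbb E_x[(1-v)a^2]-\kappa(\mathbb E_xa)^2+\kappa s^{-2}(\mathbb E_x[va])^2. \tag{4.1}$$

Assume $\Phi$ is convex, and let $x\ne0$ almost everywhere. If $v>1$ on a set of positive measure, choose a bounded $a\neq0$ supported there with $\mathbb E_xa=\mathbb E_x[va]=0$. This gives $\mathcal H<0$, which is impossible. Hence $\Lambda^p\le s^{p-2}$. The infimum of $s$ over such $x$ is $\lambda$, so (i) holds.

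If $b\ne0$, we may rescale so that $\|b\|=1$. Then $\Phi_0$ is the pointwise limit of $\Phi(\xi e_j+\eta e_j')$, where $e_j\perp e_j'$ are unit vectors supported where $w$ is close to $\lambda^p$ and $\Lambda^p$, respectively. This proves (ii).

Conversely, assume (i) and (ii). Then $s\ge\lambda>0$ and $v\le1$ for every $x\ne0$, and it suffices to show that $\mathcal H\ge0$. If $b=0$, then $\mathbb E_xv=s^2$. Writing $a=va+(1-v)a$ and applying the Cauchy–Schwarz inequality, we get

$$(\mathbb E_xa)^2\le s^{-2}(\mathbb E_x[va])^2+\mathbb E_x[(1-v)a^2].$$

Since $\kappa<1$, it follows that $\mathcal H\ge0$.

If $\|b\|=1$, enlarge the probability space and replace $w$ by a variable $\tilde w\in\{\lambda^p,\Lambda^p\}$ whose conditional mean, given $\omega$, is $w(\omega)$. This changes neither $s^p=\|x\|^{-p}+\mathbb E_xw$ nor $\mathcal H$. Next replace $a$ by its conditional expectation given $\tilde w$. This leaves the last two terms of (4.1) unchanged and does not increase the first, because $s^{2-p}\tilde w\le1$. The result is the expression (4.1) for $\Phi_0$ at a nonzero point of $\mathbb R^2$. It is nonnegative by (ii). □

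**Corollary 4.2.** *Let $E=L^p[0,1]$ with $2<p<\infty$. Every weakly sequentially continuous $\phi$-nonexpansive mapping $S:E\to E$ is an affine strict contraction or a linear isometry. In particular, $F(S)\ne\emptyset$.*

*Proof.* Condition (i) and $\lambda\le\Lambda$ give $\Lambda\le1$. If $\Lambda=1$, then $\lambda=1$. In that case $\Phi_0(\xi,0)$ is bounded and nonconstant, hence not convex, and so $b=0$. □

## 5. Applications to Fixed Point Sets and Hybrid Schemes

On a proper subset $C$, nonlinear mappings do occur by Example 3.4. We show that they have at most one fixed point.

**Theorem 5.1.** *Let $E$, $C$, and $S$ be as in Theorem 3.1. If $S$ has two distinct fixed points, then $S$ is the restriction of a linear isometry of $E$ into itself.*

*Proof.* Represent $S$ by (1.4), and put $\mathcal Ra=\sum_{i=1}^Na\circ\tau_i$ for $a\in L^\infty$. The proof has three steps.

**Step 1** (a quadratic inequality). Let $x\in\operatorname{int}C$ with $x\ne0$ and $Sx\ne0$. By Corollary 3.3 and (1.4), the derivative of $S$ at $x$ in the direction $ax$ is $Sx\cdot\mathcal Ra$. Expanding (1.2) to second order gives

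$$\|Sx\|^2q_{Sx}(\mathcal Ra)\le\|x\|^2q_x(a). \tag{5.1}$$

Let $u\ne0$ be a fixed point, possibly on the boundary, and let $x\to u$. Writing the variance in (2.2) as a double integral and using Fatou's lemma, we obtain $q_u(\mathcal Ra)\le q_u(a)$.

Thus $a\mapsto q_u(a)-q_u(\mathcal Ra)$ is a nonnegative quadratic form. If $\mathcal Ra_0=a_0$ on $\operatorname{supp}u$, then $a_0$ lies in its kernel. In terms of the bilinear form of $q_u$, this says that

$$q_u(\mathcal Ra,a_0)=q_u(a,a_0),\qquad a\in L^\infty. \tag{5.2}$$

**Step 2** ($N=1$ on the support of a suitable fixed point). Let $u_0,u_1$ be distinct fixed points and let $z=(1-t)u_0+tu_1$ with $0\le t\le1$. Averaging the inequalities $\phi(u_i,Sz)\le\phi(u_i,z)$ gives $\phi(z,Sz)\le0$. So, as in [2], the whole segment consists of fixed points.

Put $h=u_1-u_0$ and $A=\operatorname{supp}h$. All but countably many points $u$ of the open segment satisfy $A\subset\Sigma:=\operatorname{supp}u$. Fix one of them. On $\Sigma$, all the $\tau_i$ take values in $\Sigma$, and

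$$\prod_{i=1}^N\big(1+t(h/u)\circ\tau_i\big)=1+th/u$$

for all small rational $t$. Comparing degrees in $t$ gives $\mathcal R1_A=1_A$ on $\Sigma$. In particular, $N\ge1$ on $A$. Now (5.2), with $a=1$ and $a_0=1_A$, reads

$$\mathbb E_u[(N-1)1_A]=\kappa\,(\mathbb E_u1_A)(\mathbb E_uN-1).$$

Hence $\mathbb E_uN\ge1$. But $q_u(N)\le q_u(1)$ means that

$$\operatorname{Var}_uN+(1-\kappa)(\mathbb E_uN)^2\le1-\kappa.$$

Therefore $N=1$ on $\Sigma$. Taking $a_0=1$ in (5.2), we see that $\tau_1$ preserves the measure $|u|^p\mu$.

**Step 3** ($S$ is a linear isometry). On $\Sigma$ we have $Sx=u\cdot(x/u)\circ\tau_1$. By Step 2,

$$\langle Sx,Ju\rangle=\langle x,Ju\rangle,\qquad \int_\Sigma|Sx|^p(\mathcal Ra)^2=\int_\Sigma|x|^pa^2. \tag{5.3}$$

The first identity and $\phi(Sx,u)\le\phi(x,u)$ give $\|Sx\|\le\|x\|$.

Let $x\in\operatorname{int}C$ be nonzero almost everywhere. Then $Sx\ne0$ by (5.3). Choose a bounded $a\ne0$ supported in $\Sigma$ with $\mathbb E_xa=\mathbb E_{Sx}\mathcal Ra=0$. Then (5.1) and (5.3) yield $\|Sx\|^{2-p}\le\|x\|^{2-p}$. Hence $\|Sx\|=\|x\|$.

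Applying this to $tx$, with $t$ near $1$, gives $\sum_kt^{pk}\|S_kx\|^p=t^p\|x\|^p$. By uniqueness of power series, $S_kx=0$ for $k\ne1$. So $m=0$ on $\{N\ne1\}$, and $S=S_1$.

Finally, (3.7) gives $\int(w_1-1)|x|^p=0$. Replacing $x$ by $(1+t1_{A'})x$, for arbitrary measurable $A'$ and small $t$, shows that $w_1=1$. □

This describes the mappings to which [5, Theorems 3.1 and 3.3] apply in the present setting.

**Corollary 5.2.** *Let $C$ be a closed convex subset of $L^p[0,1]$, $2<p<\infty$, with nonempty interior. Let $S:C\to C$ be $\phi$-nonexpansive and weakly sequentially continuous, and let $T_n:C\to C$ satisfy $F:=F(S)\cap\bigcap_nF(T_n)\ne\emptyset$. Then either $S$ is the restriction of a linear isometry, or $F=F(S)$ is a single point. In the second case, the target $P_Fx_0$ of the hybrid schemes depends on neither $x_0$ nor $\{T_n\}$.*

**Remark 5.3.** The following examples show the role of the hypotheses.

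(a) *The exponent.* For $1<p\le2$, the sharp uniform convexity inequality [15] gives $\phi(x,y)\ge(p-1)\|x-y\|^2$. So $Sx=\sqrt{p-1}\,\sin(\int x)\,\mathbf 1$ is $\phi$-nonexpansive and weakly continuous on $L^p[0,1]$. It is not a product mapping, since $|S(t\mathbf 1)|$ is not monotone in $t>0$.

(b) *Weak continuity.* The mapping $x\mapsto|x|$ is $\phi$-nonexpansive on $E$, because $\langle|x|,J|y|\rangle\ge\langle x,Jy\rangle$. It is not analytic, and it fixes the whole positive cone.

(c) *Absence of atoms.* On $\ell^p$, the same mapping is both $\phi$-nonexpansive and weakly sequentially continuous.

(d) *Interior points.* On the line $C=\mathbb R\mathbf 1$ we have $\phi(s\mathbf 1,t\mathbf 1)=(s-t)^2$. So every nonexpansive real function defines a weakly continuous $\phi$-nonexpansive self-mapping of $C$.
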